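# Characteristic Protocols: The Strongest Way to Fill In a Sequence of Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guttman's language of security goals mentions roles and their parameters, but not the forms of messages. Many protocols therefore share one language, and we ask whether one of them is strongest.

We work in a typed Dolev–Yao strand model, in which roles check messages by pattern matching. An *outline* fixes a sequence of messages, each sent by the receiver of the previous one. It says which values each role is given and which it must learn. An *implementation* chooses the messages, and may add fresh values and forwarded tickets.

We prove two results for unboundedly many sessions. (1) Every outline has an implementation of polynomial size that achieves every goal achieved by any implementation of that outline. (2) It is decidable whether some implementation of a given outline achieves a given goal. If none does, a single counterexample refutes the goal for all of them. The first result fails when two messages may be sent concurrently.

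## 1 Introduction

A flawed protocol usually has several repairs. Guttman [11] considers a protocol of Blanchet's and two repairs of it, and observes that repairing the messages need not change the language in which goals are stated. A goal in this language is a sentence

$$\forall \vec x\,.\,(\phi\supset\exists\vec y\,.\,\psi),\tag{1}$$

where $\phi$ is a conjunction of atomic formulas and $\psi$ is a disjunction of such conjunctions. The atomic formulas report which roles ran, in what order, with which parameters, and under which assumptions about keys and fresh values.

We may therefore hold the language fixed and let the messages vary. Is there a best choice of messages? It might be that each repair can be improved again, or that one goal can be gained only by losing another. We show that neither happens when the messages are sent one after another.

**Main Results.** Guttman associates a characteristic skeleton with each satisfiable hypothesis. We associate a *characteristic protocol* $\Pi_S$ with each outline $S$.

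- The realized skeletons of $\Pi_S$ are exactly the skeletons realized in every implementation of $S$. They are described by three rules that do not mention messages (Thm. 5.3).
- Hence $\Pi_S$ achieves every goal that any implementation of $S$ achieves. This remains true if the competing implementation uses further public operations, such as exclusive-or or exponentiation, although $\Pi_S$ uses only encryption and concatenation (Thm. 6.1).
- It is decidable whether a goal is achieved by some implementation of $S$ (Thm. 6.2).

So protocol synthesis for a given outline has a terminating and complete procedure. Given finitely many goals, it returns either a protocol that achieves them all, or an attack that no choice of messages can prevent.

**The Scope of the Results.** Outlines cover sequential narrations such as Needham–Schroeder, Otway–Rees and Yahalom, with any number of roles and with public or shared long-term keys. Roles do not branch, test for inequality, or keep state between sessions. Names are public, and goals do not express indistinguishability. Prop. 6.3 shows that sequentiality cannot simply be dropped.

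**Some Related Work.** Guttman [12] gives conditions under which a transformation preserves goals. Rowe, Guttman and Liskov [19] order protocols by the goals they achieve. They obtain the strongest conclusion for a given protocol and hypothesis when the search for shapes terminates. Mittal and Thakkar [17] instead solve for the weakest trust assumptions. Solving for the protocol has been approached by search, beginning with Perrig and Song [18]. An unsuccessful bounded search does not show that no protocol exists.

Compilers [1, 5, 16] turn protocols that are secure in a weak sense into protocols secure against an active adversary in many sessions. They guarantee specified properties, and typically add a preliminary exchange. Boyd [3] and Gong [9] prove impossibility results and message lower bounds for particular goals. To our knowledge, no earlier construction is shown optimal for a whole goal language among all protocols with the same message sequence.

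The closest precedent is the best possible security for a given interaction pattern in multiparty computation [14, 15]. That work concerns what a corrupt coalition learns from evaluating a function. Here the subject is authentication and secrecy across many sessions, with arbitrary sets of compromised values.

Our proofs borrow several ideas. An adversary who plays honest roles is the usual source of impossibility results [8]. Barak et al. [2] use fresh signature keys to confine an adversary to such behavior. Authenticating all that has gone before is Woo and Lam's principle of full information [20], and layered encryption along a route is due to Chaum [4]. Guttman and Thayer [13] bound counterexamples using the limited number of fresh values that a goal mentions.

**Structure of this Paper.** Section 2 gives examples. Section 3 defines outlines, their language and their implementations. Section 4 identifies skeletons that no implementation can exclude, and Section 5 constructs a protocol that excludes all the others. Section 6 draws the consequences for goals.

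**Strand Spaces.** A strand is a finite sequence of nodes, each transmitting or receiving a message. Messages are freely built from atoms and indeterminates by encryption $\{\!|t|\!\}_K$ and tagged concatenation. We write $\mathit{tag}(t_1,\dots,t_q)$ for a nested concatenation with that tag outermost and a neutral tag inside; a lone entry is repeated.

The *visible* atoms are:

- names;
- for each name $a$, the private keys $\mathsf{sk}(a),\mathsf{pk}(a)^{-1}$ and their inverses;
- *data*, namely texts, nonces and symmetric keys.

The atoms $a,\mathsf{pk}(a),\mathsf{sk}(a)^{-1}$ are the *public atoms* of $a$. There are also *ephemeral* nonces, symmetric keys and asymmetric keys, which form separate sorts. Every sort is infinite. Every message other than an asymmetric key is its own inverse. Substitutions respect sorts, $\mathsf{sk}$, $\mathsf{pk}$ and inverses, and may send an indeterminate to any message.

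A *derivation* may concatenate, separate, encrypt, and decrypt $\{\!|t|\!\}_K$ using $K^{-1}$. Substitutions preserve derivations. The *ingredients* of a message are its subterms that are reached without entering the key of an encryption.

## 2 Examples

**Blanchet's Example.** In the protocol discussed in [11], the initiator sends $\{\!|\{\!|k|\!\}_{\mathsf{sk}(a)}|\!\}_{\mathsf{pk}(b)}$ and the responder answers $\{\!|s|\!\}_k$. The two repairs put $b$, or both $a$ and $b$, under the signature. All three protocols have this outline:

1. The initiator is given $a,b,k,\mathsf{sk}(a)$ and sends a message.
2. The responder is given $a,b,s,\mathsf{pk}(b)^{-1}$, learns the key $k$, and replies.
3. The initiator learns the text $s$.

Consider the universal closures of the following formulas. $\mathtt{Non}$ and $\mathtt{Unq}$ mark uncompromised and fresh values, and $\mathtt{Lsn}(l,v)$ says that $v$ is overheard.

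$$
\begin{aligned}
G_1:\quad&\mathtt{Init2}(n,a,b,k,s)\land\mathtt{Non}(\mathsf{pk}(b)^{-1})\supset\exists m\,.\,\mathtt{Resp2}(m,a,b,k,s)\\
G_2:\quad&\mathtt{Resp2}(m,a,b,k,s)\land\mathtt{Unq}(s)\land\mathtt{Non}(\mathsf{sk}(a))\land\mathtt{Lsn}(l,s)\supset\mathtt{false}\\
G_3:\quad&\mathtt{Resp1}(m,a,b,k)\land\mathtt{Resp1}(m',a,b,k)\land\mathtt{Unq}(k)\\
&\qquad\land\mathtt{Non}(\mathsf{sk}(a))\land\mathtt{Non}(\mathsf{pk}(b)^{-1})\supset m=m'
\end{aligned}
$$

Neither repair achieves $G_1$ or $G_2$, since these goals allow the adversary to know $k$. The characteristic protocol achieves both, still with two messages. No implementation achieves $G_3$.

**Releasing a Secret.** Now let $A$ send to $E$, who sends to $D$. Role $A$ is given a text $x$ and a name $e$. Role $E$ is given $e$ and $\mathsf{pk}(e)^{-1}$. Role $D$ has no secrets and must learn $x$. Writing $\mathtt A$ and $\mathtt E$ for the predicates of the two transmissions, consider:

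$$
\begin{aligned}
G_4:\quad&\mathtt A(n,e,x)\land\mathtt{Unq}(x)\land\mathtt{Non}(\mathsf{pk}(e)^{-1})\land\mathtt{Lsn}(l,x)\supset\exists m\,.\,\mathtt E(m,e)\\
G_5:\quad&\mathtt A(n,e,x)\land\mathtt{Non}(\mathsf{pk}(e)^{-1})\land\mathtt{Lsn}(l,\mathsf{pk}(e)^{-1})\supset\mathtt{false}
\end{aligned}
$$

These say that $x$ is not released unless $E$ acts, and that $E$'s key stays private. Both are achievable. $A$ encrypts $x$ under a fresh share, and encrypts the share for $E$ to pass on.

Thus a strongest protocol must make the release of a value depend on the intervening steps, even steps whose roles never learn that value.

## 3 Language

**Definition 3.1.** An *outline* $S$ consists of:

1. a sequence of roles $p_1,\dots,p_n$, with $n\ge2$ and repetitions allowed;
2. a finite set $X$ of *parameters*, each a name or a datum, with some data marked as *session values*;
3. for each *step* $i$, a set $\mathrm{Given}_i$ of parameters and private keys of parameters, and a set $\mathrm{Learn}_i$ of parameters.

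Each parameter $x$ is given at some step before $n$, and the least such step is $\mathrm{first}(x)$. If $x\in\mathrm{Learn}_i$, then $\mathrm{first}(x)<i$. A private key of $a$ is in $\mathrm{Given}_i$ only if $p_i$ is given or learns $a$ by step $i$.

We write
$$X_i=\{x:\mathrm{first}(x)\le i\},\qquad I_i=\bigcup\{\mathrm{Given}_j: j\le i,\ p_j=p_i\}.$$
So $I_i$ is the set of inputs that the acting role holds at step $i$.

Step $i$ contributes to role $p_i$ a reception node if $i>1$, followed by a transmission node if $i<n$. The parameters of the transmission are those that $p_i$ is given or learns by step $i$. The parameters of the reception are those among them that lie in $X_{i-1}$. For Blanchet's outline this yields the four role predicates of [11].

**Skeletons.** A *skeleton* $\mathbb B$ for $S$ has finitely many strands, of three kinds:

- A *role strand* is an initial segment of a role, with visible atoms as the values of its parameters.
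- A *listener* is a single node that receives a visible atom.
- A *disclosure* is a single node that transmits a visible atom. Disclosures let goals speak of compromise at a particular time.

The skeleton also has a partial order $\preceq$ extending the strand order, and finite sets $\mathsf{non},\mathsf{unique}$ of visible atoms that are not public. We write ${\downarrow}m=\{m':m'\prec m\}$.

An atom *originates* at a disclosure that transmits it. It also originates at a transmission of step $\mathrm{first}(x)$ at which it is the value of a session value $x$. Members of $\mathsf{non}$ must originate nowhere, and members of $\mathsf{unique}$ at one node at most. The atoms *withheld* from the adversary are
$$W=\mathsf{non}\cup\{v\in\mathsf{unique}: v\text{ originates in }\mathbb B\}.$$

In [11], roles and origination are read off the messages. We take them from the outline, so that a hypothesis means the same in every implementation. Otherwise a protocol could make a hypothesis $\mathtt{Non}(K)$ unsatisfiable by publishing $K$.

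**The Language $\mathcal L(S)$.** Variables range over nodes and visible atoms. The function symbols are $\mathsf{sk}$, $\mathsf{pk}$ and inverse. Each node of each role has a predicate, whose arguments are the node and its parameters, and so do listeners and disclosures. The remaining predicates are equality, $\mathtt{Non}$, $\mathtt{Unq}$, $\mathtt{Preceq}$ for $\preceq$, and $\mathtt{Col}$ for lying on one strand. A *goal* is a sentence of the form (1).

**Definition 3.2.** An *implementation* $\Pi$ of $S$ puts a message on each node of each role. This message may mention the parameters of that node, ephemeral atoms that the role *generates*, and further atoms and indeterminates that the role *acquires*. Different roles have different generated and acquired parameters.

There must be a substitution $\theta$ for the acquired parameters, the *intended run*, such that:

1. $\theta$ maps the transmission of step $i$ and the reception of step $i+1$ to the same message $t_i$.
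2. For each $i$, the members of $\mathrm{Learn}_i$, and $t_i$ if $i<n$, are derivable from the following: $I_i$; the public atoms of the names in $X_i$; the atoms generated by $p_i$ and their inverses; and the messages $t_{j-1}$ that $p_i$ receives at its steps $j\le i$.

A skeleton is *realized in* $\Pi$ if the generated and acquired parameters on its strands can be given values so that:

- no two generated values are equal or inverse; and
- the message of each reception $m$ is *derivable at* $m$, that is, from the messages transmitted in ${\downarrow}m$ and the *initial* messages.

The initial messages are the indeterminates, the visible atoms outside $W$, and the ephemeral atoms that are neither generated values nor their inverses.

$\Pi$ *achieves* a goal if every skeleton realized in $\Pi$ satisfies it.

## 4 Histories and Generic Skeletons

Whatever the messages are, the adversary can replay them, and can play any role whose inputs he knows. We now describe what he can do by these means alone.

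A *history* of length $i$, where $0\le i\le n$, is a pair $h=(\alpha,c)$. The map $\alpha$ assigns to each parameter in $X_i$ a visible atom of its sort, and extends to keys. The *cast* $c$ assigns to each of the roles $p_1,\dots,p_i$ a strand identifier or the symbol $\star$, which stands for the adversary. Restriction gives the *prefix* $h|j$ for each $j\le i$.

A *labelling* of a skeleton assigns a history of length $i$ to each transmission of step $i$, and one of length $i-1$ to each reception of step $i$. If $m$ lies on a strand $s$ of role $r$ and has label $(\alpha,c)$, we require:

- **L1.** $\alpha$ agrees with the values of the parameters of $m$.
- **L2.** $c(r)=s$, if $c(r)$ is defined.
- **L3.** The labels of earlier nodes of $s$ are prefixes of this label.

The atoms *known* and the histories *available* from a set $T$ of nodes are defined inductively.

- **R1.** Visible atoms outside $W$, and atoms disclosed in $T$, are known.
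- **R2.** The empty history, and the labels of transmissions in $T$, are available.
- **R3.** Let $h=(\alpha,c)$ have length $i\ge1$, with $c(p_i)=\star$. If $h|(i-1)$ is available and all of $\alpha(I_i)$ is known, then $h$ is available and all of $\alpha(\mathrm{Learn}_i)$ is known.

A reception is *explained* by $T$ if its label is available from $T$, or, for a listener, if its atom is known from $T$.

**Definition 4.1.** A skeleton is *generic* if it has a labelling in which each reception $m$ is explained by ${\downarrow}m$.

**Lemma 4.2.** A generic skeleton is realized in every implementation of $S$.

*Proof.* Fix an implementation. For each generated parameter $y$, and each $z$ that is a strand identifier or $\star$, choose an atom $y_z$ of the sort of $y$. Choose these so that no two are equal or inverse. For a history $h=(\alpha,c)$, let $\hat h$ be the substitution that extends $\alpha$ by sending each $y$ generated by a role $r$ to $y_{c(r)}$.

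By Def. 3.2(2) and induction, $t_i$ mentions only $X_i$ and the atoms generated by $p_1,\dots,p_i$, with their keys and inverses. For $h$ of length $i$, where $0<i<n$, put $M(h)=\hat h(t_i)$. Then $\hat g(t_i)=M(h)$ for every $g$ extending $h$.

Consider a role strand $s$ whose last label is $h$. Let $\beta$ agree with $\hat h$ and send each $y$ generated by the role of $s$ to $y_s$. This is consistent by L2. Instantiate $s$ by $\beta\circ\theta$, which respects its parameter values by L1. By L3, a node of $s$ with label $h'$ then carries the message $M(h')$.

We prove two claims for each reception $m$, by induction along $\prec$ and then on R1–R3:

- Each atom known from ${\downarrow}m$ is derivable at $m$.
- If $h$ is available from ${\downarrow}m$, then $M(h')$ is derivable at $m$ for each prefix $h'$ of $h$ on which $M$ is defined.

R1 and the empty history are immediate. Suppose $h$ labels a transmission in ${\downarrow}m$. Then $M(h)$ is sent there. Each nonempty proper prefix of $h$ is a prefix of the label of the reception in the same step. That reception is explained and precedes $m$, so the induction hypothesis applies.

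For R3, apply $\hat h$ to the derivations in Def. 3.2(2). Their premises become $\alpha(I_i)$, public atoms, atoms $y_\star$ and their inverses, and messages $M(h|j)$ with $j<i$. All of these are derivable at $m$. Hence so are the members of $\alpha(\mathrm{Learn}_i)$, and so is $M(h)$ if $i<n$.

Every reception is explained, so its message is derivable at it. ∎

**The Examples Again.** Learned values are never private keys. So a private key in $\mathsf{non}$ is never known.

For $G_1$, the label of $n$ cannot come from R3, which would need $\mathsf{pk}(b)^{-1}$. It therefore labels a responder's transmission, with the same parameters.

For $G_2$, consider the first inference that makes $s$ known. It is R3 at step 3, for some $h=(\alpha,c)$. The prefix $h|2$ cannot come from R3, which would need $s$ already. So it labels the node $m$ where $s$ originates, and $\alpha(a)=a$. But step 3 then needs $\mathsf{sk}(a)$.

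For $G_4$, the same reasoning shows that $h|1$ labels $n$, and then that $h|2$ labels a transmission of $E$. Thus generic skeletons satisfy $G_1,G_2,G_4$ and $G_5$.

On the other hand, put one initiator transmission before two responder receptions, and give all three the same label. This is a generic counterexample to $G_3$.

## 5 Characteristic Protocols

The protocol $\Pi_S$ represents every secret input by a key pair, so that any role can check its use and can encrypt for its holders. Each step signs the values announced so far with all its private keys. Values to be learned are protected by shares, which must pass through all the intervening steps.

**Credentials.** There are three kinds of *credential*, each *announced* at a certain step.

- Each role $r$ generates an ephemeral asymmetric key $d_r$, announced at its first step.
- For each datum $x\in X$, the role acting at step $\mathrm{first}(x)$ generates an ephemeral asymmetric key $d_x$, announced at that step.
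- The private keys of a name $a\in X$ are announced at step $\mathrm{first}(a)$.

Announcing a credential publishes only its inverse. Let $C_j$ consist of $d_{p_j}$, the keys $d_x$ for data $x\in I_j$, and the private keys in $I_j$. All of $C_j$ is announced by step $j$.

The *header* $H_j$ is a tuple with tag $\mathit{head}_j$. It lists:

- the names in $X_j$;
- the keys $d_r^{-1}$ for $r\in\{p_1,\dots,p_j\}$;
- for each datum $x\in X_j$, the key $d_x^{-1}$ and the *box* $\{\!|\mathit{box}(d_x)|\!\}_x$.

**Constructing a Characteristic Protocol.** At a step $j<n$, the role generates ephemeral nonces $\nu_{j,l,k}$ for all $j<l\le k\le n$. The nonce $\nu_{j,l,k}$ is a share that goes from step $j$ to step $l$, for use at step $k$.

The intended message $t_j$ is the concatenation of $t_{j-1}$, if $j>1$, with these *new components*:

1. The header $H_j$.
2. For each $d\in C_j$, the *signature* $\{\!|\mathit{sig}_j(H_j)|\!\}_d$.
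3. For $j<l\le k\le n$, the *envelope* $(j,l,k)$. This is $\mathit{share}_{j,l,k}(H_j,\nu_{j,l,k})$, encrypted successively with $d^{-1}$ for each $d\in C_l$ announced by step $j$. There may be no such $d$.
4. For $j<k\le n$, the *vault* $(j,k)$,
$$\{\!|\,\mathit{vault}_{j,k}(H_j,\ \vec x,\ \nu_{1,j,k},\dots,\nu_{j-1,j,k})\,|\!\}_{\mathit{key}(\nu_{j,j+1,k},\dots,\nu_{j,k,k})},$$
where $\vec x$ lists the data $x\in\mathrm{Learn}_k$ with $\mathrm{first}(x)=j$.

The reception of step $l$ is obtained from $t_{l-1}$ in two stages.

First, replace by new indeterminates the parts that the role does not open. These are the boxes of data that are not parameters of this node, the envelopes $(j,l',k)$ with $l'\ne l$, and the vaults $(j,k)$ with $k\neq l$. All occurrences of one box get the same indeterminate.

Second, rename the remaining names and ephemeral atoms to new acquired parameters, except for the parameters of this node and the key pair of $d_{p_l}$. Keys of names, and inverses, follow the renaming.

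The transmission of step $l$ is $t_l$ with the same replacements. This defines $\Pi_S$. There are $O(n^3)$ envelopes and vaults, so its size is polynomial in that of $S$.

The protocol $\Pi_S$ is an implementation, with $\theta$ undoing the replacements. At step $l$, the role reads the header and opens the boxes of its inputs. It then holds all of $C_l$, and can open each envelope $(j,l,k)$. It next opens the vaults $(l-1,l),(l-2,l),\dots,(1,l)$ in that order. For vault $(j,l)$, it has $\nu_{j,l,l}$ from an envelope, and each other $\nu_{j,l',l}$ from vault $(l',l)$. This yields the data in $\mathrm{Learn}_l$, and everything needed for the new components. The role also holds the keys to inspect every encryption in its reception pattern.

**Reading Histories from Headers.** For the rest of this section, fix a skeleton realized in $\Pi_S$, together with values that realize it. Fix also a dummy name and a dummy datum of each sort, such that neither they nor the keys of the dummy name lie in $W$.

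The header of a transmission of step $j$, or of a reception of step $j+1$, is the instance of $H_j$ in its message. An instance $H$ of $H_j$ determines an instance $H|i$ of $H_i$ for each $i\le j$. It also gives a value to each credential announced by step $j$. Define $\mathrm{hist}(H)=(\alpha,c)$ as follows.

- For a name $a$, $\alpha(a)$ is the name in its place in $H$.
- For a datum $x$, let $d$ be the value of $d_x$. If the box of $x$ is $\{\!|\mathit{box}(d)|\!\}_v$ with $v$ an atom of the sort of $x$, then $\alpha(x)=v$. Otherwise $\alpha(x)$ is the dummy.
- If a strand $s$ of role $r$ generated the value of $d_r$ as its own $d_r$, then $c(r)=s$. Otherwise $c(r)=\star$.

Then $\mathrm{hist}(H|i)=\mathrm{hist}(H)|i$. Label each node of a role strand with the history of its header. Conditions L1 and L2 hold by the form of the roles. We will check L3 last; rules R1–R3 make sense without it.

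**Lemma 5.1.** Let $u$ be an encryption or concatenation that is an ingredient of the message at $m$. Then one of the following holds.

- $u$ is *forged*: both its immediate parts are derivable at some reception $m'\preceq m$.
- $u$ is *built* at some transmission $m'\preceq m$ of a role strand: it is an ingredient there, but at no earlier node.

In the second case:

1. If $u=\{\!|\mathit{sig}_j(H)|\!\}_d$, then $m'$ belongs to step $j$ and has header $H$.
2. If $u=\{\!|\mathit{box}(d)|\!\}_v$, then $m'$ generated $d$ as $d_x$, for a parameter $x$ whose value there is $v$.
3. If $u=\mathit{share}_{j,l,k}(H,\nu)$, then $m'$ has header $H$ and generated $\nu$ as $\nu_{j,l,k}$.

*Proof.* Take a minimal $m'\preceq m$ having $u$ as an ingredient. If $m'$ is a reception, then no premise of the derivation of its message has $u$ as an ingredient. The first step of that derivation whose result has $u$ as an ingredient must construct $u$ from its parts.

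Otherwise $m'$ is a transmission of a role strand, since disclosures carry only atoms. The forwarded message and the earlier boxes are ingredients of the preceding reception. So $u$ is an instance of one of the other subterms displayed in the new components. The tags determine which. ∎

**What the Adversary Can Derive.** Fix a reception $m$, and let "known" and "available" refer to ${\downarrow}m$.

Call a history *$k$-exposed* if it is a prefix of an available history $(\alpha,c)$ of length $k$ with $c(p_k)=\star$. By L2, such a history is not a label of a transmission. It therefore comes from R3, and so $\alpha(\mathrm{Learn}_k)$ is known.

We define which atoms are *open*.

- A visible atom is open iff it is known.
- A value generated as $d_r$ is not open.
- A value generated as $d_x$ is open iff the value of $x$ on the generating strand is known.
- A value generated as $\nu_{j,l,k}$, at a node with header $H$, is open iff either (a) $H$ gives open values to all credentials in $C_l$ announced by step $j$, or (b) $\mathrm{hist}(H)$ is $k$-exposed.
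- All other ephemeral atoms are open, including the inverses of generated keys.

Next we define *harmless* messages by recursion. An atom is harmless iff it is open, and indeterminates are harmless. A concatenation is harmless iff both its parts are. An encryption $\{\!|t|\!\}_K$ is harmless iff $t$ is harmless or $K^{-1}$ is not.

Initial messages are harmless, and each derivation step preserves harmlessness.

**Lemma 5.2.**

1. Every message derivable at $m$ is harmless.
2. Let $H$ be the header of a node $m'\preceq m$, or a restriction of that header, and let $\mathrm{hist}(H)=(\alpha,c)$. Suppose that every credential in $C_l$ to which $H$ gives a value has an open value. Then $c(p_l)$ is $\star$ or undefined, and $\alpha$ is known wherever it is defined on $I_l$.

*Proof.* We first show that clause 2 holds for $m'$ whenever all messages derivable at receptions $\preceq m'$ are harmless.

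A value generated as $d_{p_l}$ is not open, which gives the claim about $c$. Names are always known. A private key in $I_l$ is itself a credential in $C_l$. Finally, let $x\in I_l$ be a datum with $\alpha(x)$ defined. The dummy is known, so assume that the box of $x$ is $\{\!|\mathit{box}(d)|\!\}_{\alpha(x)}$, where $d$ is open. If this box is forged, then $\alpha(x)$ is harmless, and so known. If it is built, then Lemma 5.1(2) and the openness of $d$ show that $\alpha(x)$ is known.

It now suffices to show, by induction along $\prec$, that each transmission $m'\prec m$ is harmless. Disclosed atoms are known. So let $m'$ belong to step $j$, with header $H$ and label $h$. By induction, everything derivable at receptions before $m'$ is harmless. Hence the forwarded message is harmless, and clause 2 holds for $m'$. We take the new components in turn.

*Header and signatures.* The old entries of $H$ are harmless, being entries of the received header. The new names and public keys are open. A new box is harmless, because $d_x$ is open if the value of $x$ is. So $H$ is harmless, and so are the signatures on it.

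*Envelope $(j,l,k)$.* If all the keys that decrypt its layers are open, then its share is open by (a), and every layer is harmless. Otherwise some layer has a decryption key that is not open. That layer is harmless, and so are those around it.

*Vault $(j,k)$.* We may assume that its key is harmless, so that $\nu_{j,l,k}$ is open for all $j<l\le k$. We claim that $h$ is $k$-exposed.

This is immediate if one of these shares is open by (b). Otherwise all are open by (a). Extend $h$ to length $k$, giving dummy values to new parameters and $\star$ to new roles. The history $h$ is available by R2. Clause 2 supplies the other premises of R3 for $l=j+1,\dots,k$ in turn. So the extension is available, and it casts $\star$ as $p_k$. This proves the claim.

It follows that the values of $\vec x$ are known. It remains to consider the value $\nu$ of a forwarded share $\nu_{i,j,k}$, where $i<j$. The preceding reception has the ingredient $\mathit{share}_{i,j,k}(H|i,\nu)$. If that ingredient is forged, then $\nu$ is harmless. If it is built, then $\nu$ was generated as $\nu_{i,j,k}$ at a node with header $H|i$, by Lemma 5.1(3). Since $h|i$ is $k$-exposed, $\nu$ is open by (b). Thus the plaintext of the vault is harmless. ∎

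**Theorem 5.3.** For a skeleton $\mathbb B$ of an outline $S$, the following are equivalent:

1. $\mathbb B$ is generic;
2. $\mathbb B$ is realized in every implementation of $S$;
3. $\mathbb B$ is realized in $\Pi_S$.

*Proof.* Lemma 4.2 shows that 1 implies 2, and 2 implies 3 because $\Pi_S$ is an implementation. Assume 3, and label $\mathbb B$ as above. Let $m$ be a reception, and apply Lemma 5.2 to it.

If $m$ is a listener, then its atom is harmless, hence known.

Otherwise let $m$ belong to step $k$, with header $H$ and label $h$. We show by induction on $j<k$ that $h|j$ is available. The case $j=0$ is R2. For $j>0$, the message at $m$ contains a signature on $H|j$ under the value of each credential in $C_j$.

If one of these signatures is built, then $h|j$ labels a transmission in ${\downarrow}m$, by Lemma 5.1(1). If all are forged, then all the signing keys are derivable at $m$, and so are open. Lemma 5.2(2), applied to $H|j$ with $l=j$, then gives the remaining premises of R3. Thus $m$ is explained.

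Finally we check L3. Within a step, the header of the transmission extends that of the reception. So let $m$ be a reception as above, on a strand $s$ of role $r$, and let $j<k$ be an earlier step of $r$.

The message at $m$ contains a signature on $H|j$ under the key that $s$ generated as $d_r$. That key is not open, so the signature is built at a transmission $m'$ of step $j$ with header $H|j$. The header of $m'$ gives $d_r$ the value generated by the strand of $m'$. Generated values are distinct, so $m'$ lies on $s$. Hence the transmission of step $j$ on $s$ has label $h|j$. ∎

## 6 Security Goals

**Theorem 6.1.** For an outline $S$ and a goal $G$ of $\mathcal L(S)$, the following are equivalent:

1. some implementation of $S$ achieves $G$;
2. every generic skeleton satisfies $G$;
3. $\Pi_S$ achieves $G$.

Moreover, 2 and 3 follow if $G$ is achieved by an implementation over a richer algebra. Here a richer algebra adds operations that are available to the adversary, and equations that are preserved by substitution.

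*Proof.* The equivalence follows from Thm. 5.3. The proof of Lemma 4.2 uses three facts about the algebra: the adversary can perform every derivation step that a role can; substitutions preserve equalities and derivations; and a derived message can be written using the atoms of its premises. All three hold in a richer algebra. So an implementation there realizes all generic skeletons, which gives 2. ∎

In particular, goals that are achievable separately for an outline are achievable together.

Whether a given protocol achieves a goal is undecidable in general [7]. Whether some implementation achieves it is decidable.

**Theorem 6.2.** Let $S$ be an outline with $n$ steps. Let $G$ be a goal with $u$ universal variables and with $w$ conjuncts $\mathtt{Non}$ or $\mathtt{Unq}$ in its hypothesis. If no implementation achieves $G$, then $G$ has a generic counterexample with at most $3nu\,(3nw)^w$ nodes, where $0^0=1$. Hence it is decidable, given $S$ and $G$, whether some implementation of $S$ achieves $G$.

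*Proof.* By Thm. 6.1 there is a generic counterexample, with an assignment $\sigma$ to the universal variables. Fix a labelling that shows it to be generic.

Delete from $\mathsf{non}$ and $\mathsf{unique}$ all atoms not required by the hypothesis under $\sigma$. The skeleton remains generic. It remains a counterexample, because the conclusion is positive. Now $|W|\le w$.

Call a set $N$ of nodes *closed* if it contains the strand predecessors of its members, and each reception $m\in N$ is explained by $N\cap{\downarrow}m$. Unions of closed sets are closed. A closed set induces a generic skeleton, since deleting nodes can only shrink $W$. If it contains the nodes named by $\sigma$, it induces a counterexample. Let $K(T)$ be the set of members of $W$ known from $T$.

*Traces.* For a node $m$ on a role strand, let $\mathrm{tr}(m)$ consist of:

- $m$ itself;
- the transmissions $\preceq m$ whose labels are prefixes of the label of $m$;
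- the receptions that immediately precede those transmissions on their strands.

For other nodes, let $\mathrm{tr}(m)=\{m\}$. By L2, a label belongs to at most one transmission. So $\mathrm{tr}(m)$ has at most $2n$ nodes, of which at most $n$ are receptions. By L3, it contains the strand predecessors of its members.

An available history arises, by repeated use of R3, from the empty history or from a prefix that labels one transmission. Suppose that for each reception $m'\in\mathrm{tr}(m)$ we have a closed set $N_{m'}\subseteq{\downarrow}m'$ with $K(N_{m'})=K({\downarrow}m')$. It follows that
$$\mathrm{tr}(m)\cup\bigcup_{m'}N_{m'}\tag{2}$$
is closed.

*The bound.* We claim that each downward closed $T$ with $|K(T)|\le\kappa$ contains a closed $N$ with $K(N)=K(T)$ and $|N|\le(3n\kappa)^\kappa$. For $\kappa=0$, take $N=\emptyset$.

For $\kappa>0$, shrink $T$ to a minimal downward closed set with the same $K(T)$. Then $|K({\downarrow}m')|<\kappa$ for every $m'\in T$, so the induction hypothesis supplies the sets $N_{m'}$.

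List the members of $K(T)$ in the order in which they become known. Each needs, besides earlier members, at most one node: either a disclosure, or the transmission from which its history starts. So all of $K(T)$ is known from at most $\kappa$ nodes of $T$. Let $N$ be the union of the sets (2) for these nodes. Then
$$|N|\le\kappa\bigl(2n+n(3n\kappa)^{\kappa-1}\bigr)\le(3n\kappa)^\kappa,$$
which proves the claim.

Now form (2) for each of the at most $u$ nodes named by $\sigma$, using the claim with $\kappa=w$. The union is a counterexample of the stated size.

*The decision.* Up to renaming, there are finitely many labelled skeletons of this size with at most $w$ assumptions. For each one, R1–R3 can be evaluated over the names and data mentioned in the skeleton and its labels, their keys, and one dummy of each sort. Indeed, any other value in an inference can be replaced by the dummy. Satisfaction of $G$ is likewise a finite check, since unmentioned names, and unmentioned data of one sort, are interchangeable. ∎

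**Concurrent Messages.** Change the second example of Section 2 so that $A$ and $E$ each transmit once, without receiving anything. Role $D$ receives both messages and then learns $x$.

Def. 3.2(2) now asks for intended messages $t_A$ and $t_E$. The message $t_A$ must be derivable from $x$, the message $t_E$ from $\mathsf{pk}(e)^{-1}$, and $x$ from $t_A$ and $t_E$. Each derivation may also use the public atoms of $e$, and the generated atoms of its own role with their inverses.

**Proposition 6.3.** For this concurrent pattern, over the algebra of Section 1, each of $G_4$ and $G_5$ is achieved by some implementation, but no implementation achieves both.

*Proof.* Taking $t_A=\{\!|x|\!\}_{\mathsf{pk}(e)}$ and $t_E=\mathsf{pk}(e)^{-1}$ achieves $G_4$. Taking $t_A=x$ and $t_E=e$ achieves $G_5$.

Given any implementation, let $M$ consist of $t_A$, $t_E$, the public atoms of $e$, and the generated atoms of $D$ with their inverses. Suppose $\mathsf{pk}(e)^{-1}$ is derivable from $M$. Then the two intended transmissions, followed by a listener for that key, refute $G_5$.

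Otherwise, take a derivation of $x$ from $M$. Replace $\mathsf{pk}(e)^{-1}$ throughout by a new ephemeral asymmetric key $K$, leaving $\mathsf{pk}(e)$ unchanged. No step decrypted using $\mathsf{pk}(e)^{-1}$. A step that decrypted using $\mathsf{pk}(e)$ can now use $K^{-1}$. All other steps remain valid, and $t_A$ is unchanged.

Consider the skeleton with only $A$'s transmission, followed by a listener for $x$, under the assumptions of $G_4$. In it, $K^{-1}$ is initial, and every altered premise other than $t_A$ is composed of initial atoms. So this skeleton is realized, and it refutes $G_4$. ∎

**Conclusion.** For a sequential outline, the choice of messages involves no trade-off among the goals of $\mathcal L(S)$. The only unavoidable attacks are those in which the adversary replays messages and plays roles whose inputs he knows, and one protocol excludes all others. That protocol gives a standard against which an economical design can be measured, for instance by analyzing its shapes [6, 11]. A counterexample that is not generic can be removed by changing the messages. A generic one requires a different outline.

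We leave open which concurrent or branching patterns have a strongest implementation. Guttman's design method [10], which builds messages from the desired goals, suggests a further question: how much of $\Pi_S$ is needed for a given set of goals?

## References

1. M. Arapinis, S. Delaune, S. Kremer. Dynamic tags for security protocols. *Logical Methods in Computer Science*, 2014.
2. B. Barak, R. Canetti, Y. Lindell, R. Pass, T. Rabin. Secure computation without authentication. *CRYPTO*, 2005.
3. C. Boyd. Security architectures using formal methods. *IEEE Journal on Selected Areas in Communications*, 1993.
4. D. Chaum. Untraceable electronic mail, return addresses, and digital pseudonyms. *Communications of the ACM*, 1981.
5. V. Cortier, B. Warinschi, E. Zălinescu. Synthesizing secure protocols. *ESORICS*, 2007.
6. S. Doghmi, J. Guttman, F. J. Thayer. Searching for shapes in cryptographic protocols. *TACAS*, 2007.
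7. N. Durgin, P. Lincoln, J. Mitchell, A. Scedrov. Multiset rewriting and the complexity of bounded security protocols. *Journal of Computer Security*, 2004.
8. M. Fischer, N. Lynch, M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1986.
9. L. Gong. Lower bounds on messages and rounds for network authentication protocols. *ACM CCS*, 1993.
10. J. Guttman. Authentication tests and disjoint encryption: a design method for security protocols. *Journal of Computer Security*, 2004.
11. J. Guttman. Security theorems via model theory. *EXPRESS*, 2009. arXiv:0911.2036.
12. J. Guttman. Establishing and preserving protocol security goals. *Journal of Computer Security*, 2014.
13. J. Guttman, F. J. Thayer. The sizes of skeletons: security goals are decidable. MITRE Technical Report 05B09, 2005.
14. S. Halevi, Y. Ishai, A. Jain, E. Kushilevitz, T. Rabin. Secure multiparty computation with general interaction patterns. *ITCS*, 2016.
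15. S. Halevi, Y. Lindell, B. Pinkas. Secure computation on the web: computing without simultaneous interaction. *CRYPTO*, 2011.
16. J. Katz, M. Yung. Scalable protocols for authenticated group key exchange. *CRYPTO*, 2003.
17. B. Mittal, A. Thakkar. Trust a few: the weakest assumptions a protocol needs. arXiv:2610.09730, 2026.
18. A. Perrig, D. Song. A first step towards the automatic generation of security protocols. *NDSS*, 2000.
19. P. Rowe, J. Guttman, M. Liskov. Measuring protocol strength with security goals. *International Journal of Information Security*, 2016.
20. T. Woo, S. Lam. A lesson on authentication protocol design. *Operating Systems Review*, 1994.
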